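# A Fixed-Point Proof of the Approximation Scheme for Smooth Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Karger and Karpinski showed that, for fixed $d$ and $\epsilon$, a smooth polynomial of degree $d$ can be optimized over $\{0,1\}^n$ to within an additive $\epsilon n^d$ in deterministic polynomial time. We give a short, self-contained proof. After a small concave term is added to the objective, the fractional optimum is a Lipschitz function of the gradient at that optimum. It can therefore be approximated in one step from a sample of constant size. The argument treats all degrees at once and needs no linear programming, tail bounds, regularity lemma or sequence of hybrid solutions. For fixed degree $d\ge2$ and fixed smoothness constant, the deterministic algorithm performs $2^{O(1/\epsilon^4)}n^{3d-2}$ arithmetic operations.

## 1 Introduction

A *polynomial time approximation scheme* (PTAS) finds, for each fixed $\epsilon>0$, a solution within a factor $1+\epsilon$ of the optimum in polynomial time. Problems such as MAX-CUT and MAX-3-SAT have no PTAS in general unless $\mathcal P=\mathcal{NP}$. Arora, Karger and Karpinski [AKK95] discovered that their *dense* instances do have one. They derived this from a general theorem on optimizing "smooth" polynomials in $0,1$ variables.

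Several routes to that theorem are now known. They pass through a linear program, a decomposition of the instance, or a process with many stages whose errors must be tracked. The purpose of this paper is to give a more direct one.

### 1.1 Our Results

The idea is easiest to see for MAX-CUT. In a maximum cut, each vertex lies opposite at least half of its neighbors. This suggests an algorithm, which is the starting point of [AKK95]: sample a few vertices, guess their sides, and place every other vertex opposite the majority of its sampled neighbors. The algorithm fails because majority is discontinuous. In a complete graph, the slightest imbalance in the sample sends all remaining vertices to the same side.

We repair it by aiming at a different optimum. Let a vertex take any position $x_i\in[0,1]$, and pay it a small bonus proportional to $x_i(1-x_i)$. The optimum value hardly changes. But in the new optimum, each vertex obeys a *soft* majority rule: its position is a Lipschitz function of the imbalance among its neighbors. Small errors in estimating the imbalances now cause only small errors in the positions. With the soft rule the simple algorithm works, and the fractional cut it produces can be rounded without loss.

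For a general polynomial, the imbalance is replaced by a partial derivative.

**Definition 1.1** *A polynomial $p(x_1,\dots,x_n)$ with rational coefficients and degree at most $d$ is* $c$-smooth *if every monomial of degree $j$ has a coefficient of absolute value at most $cn^{d-j}$. A* smooth integer program (IP) *asks for the maximum or minimum, denoted $\mathrm{OPT}$, of such a polynomial over $\{0,1\}^n$, where $c$ and $d$ are constants.*

**Example 1** The size of a cut in a graph with edge set $E$ is the 2-smooth quadratic
$$p(x)=\sum_{\{i,j\}\in E}(x_i+x_j-2x_ix_j).$$
The derivative $\partial_ip(x)=\sum_{j:\{i,j\}\in E}(1-2x_j)$ is the imbalance among the neighbors of $i$.

We prove the main theorem of [AKK95] (Theorem 1.6 there), with an explicit running time.

**Theorem 1.2** *Fix $d\ge2$ and $c>0$. There is a deterministic algorithm that, given $\epsilon\in(0,1]$ and a $c$-smooth polynomial $p$ of degree at most $d$, finds $x\in\{0,1\}^n$ with*
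$$p(x)\ge \mathrm{OPT}-\epsilon n^d$$
*in the case of maximization, or $p(x)\le\mathrm{OPT}+\epsilon n^d$ in the case of minimization. It performs $2^{O(1/\epsilon^4)}n^{3d-2}$ arithmetic operations on numbers of polynomial length. In particular, it runs in polynomial time for each fixed $\epsilon$.*

The case $d=1$ is solved exactly by inspecting the signs of the coefficients. Since the exponent of $n$ does not depend on $\epsilon$, the theorem also meets the bound $n^{O(1/\epsilon^2)}$ that [AKK95] state for quadratic programs with fixed $\epsilon$.

### Related Work

Trying every guess about a small sample, or *exhaustive sampling*, comes from [AKK95] and, independently for MAX-CUT, from Fernandez de la Vega [dlV96]. The proof in [AKK95] puts the resulting estimates into a linear program, applies randomized rounding, and reaches higher degrees by induction. It is derandomized with expander walks and conditional probabilities. Recursive degree reduction and linear programming also underlie the extensions in [FLP16, BCCF26]. Other approaches to dense problems use weak regularity [FK99] or the Sherali–Adams hierarchy [YZ14].

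The simplest earlier argument we know is that of Goldreich, Goldwasser and Ron [GGR98], extended to constraint satisfaction in [AE02, BHHS11, BCC+26]. It divides the variables into $\Theta(1/\epsilon)$ blocks and assigns them in turn, with a sample and a guess for each block. The analysis follows a sequence of hybrid solutions, and at each stage it bounds both the sampling error and the interactions inside the block. In our proof the blocks, the hybrids and the interaction bound are replaced by maximizing a quadratic in one variable (Lemma 2.1).

Mathieu and Schudy [MS08] give a very simple greedy algorithm, whose analysis uses fictitious solutions and martingales; see also [Yar14]. These randomized algorithms depend on $\epsilon$ as $2^{O(1/\epsilon^2)}$, which is better than our bound.

Our ingredients all have precedents. Lemma 2.1 is the mean-field equation $x=\tanh(\nabla f(x))$ of statistical physics, with a quadratic in place of the entropy. Chatterjee and Dembo [CD16] showed that the mean-field approximation is accurate for suitably regular functions whose gradients admit a small net. Eldan and Gross [EG18] described Gibbs measures of low gradient complexity by approximate solutions of this equation. Jain, Koehler and Mossel [JKM18] approximate the mean-field optimum using regularity and convex programming. Lemma 2.2 is Maurey's sampling argument [Pis81], whose algorithmic use is developed in [Bar15]. Lemma 2.3 is the method of conditional expectations, and Section 2.1 uses two-point sampling [CG89]. Our contribution is to use the fixed-point equation to recover the solution directly from the sample. We have not seen the theorem proved this way before.

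## 2 Approximating Smooth IPs

We prove Theorem 1.2 from three short lemmas. A polynomial is *multilinear* if it has degree at most one in each variable. For a parameter $k>0$, the soft majority rule is
$$\phi(t)=\text{the point of }[0,1]\text{ nearest to }\tfrac12+kt .$$
It satisfies $|\phi(t)-\phi(t')|\le k|t-t'|$. We apply it to vectors coordinate by coordinate.

The first lemma says that some near-optimal point obeys this rule exactly.

**Lemma 2.1 (Fixed Point)** *For every multilinear $f$ there is a point $z\in[0,1]^n$ with*
$$z=\phi(\nabla f(z))\qquad\text{and}\qquad f(z)\ge\max_{[0,1]^n}f-\frac n{8k}.$$

**Proof:** Let $z$ maximize
$$F(x)=f(x)+\frac1{2k}\sum_i x_i(1-x_i)$$
over $[0,1]^n$. The added term lies between $0$ and $n/(8k)$, which gives the inequality. Now vary $x_i$, holding the other coordinates at $z$. Then $f$ is affine with slope $\partial_if(z)$, so $F$ equals a constant minus
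$$\frac1{2k}\Bigl(x_i-\tfrac12-k\,\partial_if(z)\Bigr)^2 .$$
The unique maximizer in $[0,1]$ is $\phi(\partial_if(z))$, and this must be $z_i$. ■

The point $z$ is used only in the analysis. The second lemma will let us estimate the gradient there without knowing $z$.

**Lemma 2.2 (Sampling)** *Let $g=\frac1q\sum_{u=0}^{q-1}\theta_uv_u$, where $\theta_u\in[0,1]$ and $v_u\in[-1,1]^n$. Let $u_1,\dots,u_s$ be pairwise independent and uniform in $\{0,\dots,q-1\}$. For $T\subseteq\{1,\dots,s\}$, put $r_T=\frac1s\sum_{t\in T}v_{u_t}$. Then*
$$\mathbb E\,\min_T\|r_T-g\|_1\le \frac n{\sqrt s}.$$

**Proof:** The best $T$ is at least as good as a random one. Include each $t$ in $T$ with probability $\theta_{u_t}$, using independent coins. Then $r_T$ is the average of the $s$ vectors $\mathbf 1[t\in T]\,v_{u_t}$, which are pairwise independent, lie in $[-1,1]^n$, and have mean $g$. Each coordinate of $r_T-g$ thus has mean zero and variance at most $1/s$. Its expected absolute value is therefore at most $1/\sqrt s$. Sum over the coordinates. ■

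**Lemma 2.3 (Rounding)** *Given a multilinear $f$ of degree at most a constant $d$ and a point $y\in[0,1]^n$, we can find $x\in\{0,1\}^n$ with $f(x)\ge f(y)$ in $O(n^d)$ operations.*

**Proof:** For $i=1,\dots,n$, move coordinate $i$ to $1$ if $\partial_if\ge0$ at the current point, and to $0$ otherwise. As $f$ is affine in that coordinate, its value does not decrease. Each derivative has $O(n^{d-1})$ terms. ■

**Proof of Theorem 1.2:** We first obtain the guarantee in expectation over a sample. Section 2.1 removes the randomness and counts the operations.

*Normalization.* Negating $p$ if necessary, we may assume that we are maximizing. Replace each positive power of $x_i$ by $x_i$, which changes no value on $\{0,1\}^n$. At most $\binom d{|S|}\le 2^d$ monomials collapse to $x_S=\prod_{i\in S}x_i$, and each has degree at least $|S|$. After dividing $p$ and $\epsilon$ by $2^d\lceil c\rceil$, we may therefore assume that
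$$p(x)=\sum_{|S|\le d}a_Sx_S,\qquad |a_S|\le n^{d-|S|}.$$

*The gradient is an average.* We have $\nabla p(x)=\sum_{|S|<d}x_Sw_S$, where the $i$th entry of the vector $w_S$ is $a_{S\cup\{i\}}$ if $i\notin S$ and $0$ otherwise. Split each $w_S$ into $n^{d-1-|S|}$ equal pieces. Every piece lies in $[-1,1]^n$, and the number of pieces is
$$\sum_{j<d}\binom nj n^{d-1-j}\le n^{d-1}\sum_{j<d}\frac1{j!}<3n^{d-1}.$$
Take any integer $q$ with $3n^{d-1}\le q\le6n^{d-1}$, and pad the list of pieces with zero vectors to obtain $v_0,\dots,v_{q-1}$. Then $f=p/q$ satisfies
$$\nabla f(x)=\frac1q\sum_{u=0}^{q-1}m_u(x)\,v_u, \tag{1}$$
where each $m_u$ is one of the monomials $x_S$. On $[0,1]^n$ we have $0\le m_u\le1$. Hence $|\partial_if|\le1$ there, and
$$|f(y)-f(y')|\le\|y-y'\|_1\qquad\text{for all }y,y'\in[0,1]^n. \tag{2}$$

*The algorithm.* Set $k=\lceil7/\epsilon\rceil$ and $s=k^4$, and proceed as in Figure 1.

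> 1. Draw $u_1,\dots,u_s$ uniformly and pairwise independently from $\{0,\dots,q-1\}$.
> 2. For every $T\subseteq\{1,\dots,s\}$, compute $r_T=\frac1s\sum_{t\in T}v_{u_t}$, and round $\phi(r_T)$ to $x^T\in\{0,1\}^n$ by Lemma 2.3.
> 3. Return the $x^T$ of largest value.

*Figure 1: The Soft Majority Algorithm*

*Analysis.* Let $z=\phi(\nabla f(z))$ be the point from Lemma 2.1. By (2) and the Lipschitz bound on $\phi$, every $T$ satisfies
$$\begin{aligned}
f(x^T)\ \ge\ f(\phi(r_T))\ &\ge\ f(z)-\|\phi(r_T)-\phi(\nabla f(z))\|_1\\
&\ge\ \frac{\mathrm{OPT}}q-\frac n{8k}-k\,\|r_T-\nabla f(z)\|_1 .
\end{aligned}$$
By (1), Lemma 2.2 applies with $\theta_u=m_u(z)$, and gives $\mathbb E\min_T\|r_T-\nabla f(z)\|_1\le n/k^2$. Multiplying by $q\le 6n^{d-1}$, we get
$$\mathbb E\,\max_Tp(x^T)\ \ge\ \mathrm{OPT}-\frac{9qn}{8k}\ \ge\ \mathrm{OPT}-\epsilon n^d. \tag{3}$$

### 2.1 Derandomization

Some sample does at least as well as the expectation in (3). Since $s$ is a constant, we can try all $q^s$ samples in polynomial time and keep the best answer. This already proves the theorem as stated in [AKK95].

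To get the running time in Theorem 1.2 we try fewer samples. If $n<s$, examine all $2^n<2^s$ assignments directly. Otherwise choose $q$ to be prime, as Bertrand's postulate permits, and note that $s\le n<q$. Put
$$u_t=a+tb \bmod q,$$
with $(a,b)$ uniform in $\mathbb Z_q^2$. For $t\ne t'$, the map $(a,b)\mapsto(u_t,u_{t'})$ is a bijection of $\mathbb Z_q^2$. The $u_t$ are thus uniform and pairwise independent, so (3) holds and it is enough to try the $q^2$ pairs $(a,b)$.

There are $q^22^s$ candidates in all, and each costs $O(sn+n^d)$ operations. The total is $2^{O(1/\epsilon^4)}n^{3d-2}$. The numbers have polynomial length, since we only add, scale and truncate input coefficients and then evaluate polynomials of degree at most $d$ at the results. This completes the proof of Theorem 1.2. ■

## 3 Applications

For completeness, we show how the theorem yields approximation schemes found in [AKK95]. That paper also treats small bisections and separators, minimum $k$-way cut and 3-coloring by separate arguments, and its journal version allows general smooth side constraints. We do not reprove those results.

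### 3.1 MAX-CUT, MAX-SAT and Other Constraint Problems

**Corollary 3.1** *Fix $d\ge2$ and $\delta>0$. Consider instances consisting of at least $\delta n^d$ distinct nonconstant Boolean functions, each depending on at most $d$ of $n$ variables. There is a PTAS for maximizing the number of functions satisfied.*

**Proof:** By inclusion–exclusion, each function is a multilinear polynomial in the variables on which it depends, with coefficients at most $2^d$ in absolute value. At most $2^{2^d}n^{d-|S|}$ of the functions depend on all the variables in a given set $S$. Their sum is therefore $O(1)$-smooth. A random assignment satisfies each function with probability at least $2^{-d}$, so $\mathrm{OPT}\ge2^{-d}\delta n^d$. Theorem 1.2, applied with accuracy $2^{-d}\delta\epsilon$, gives a solution of value at least $(1-\epsilon)\mathrm{OPT}$. ■

Taking one function for each nontrivial edge or clause covers dense MAX-CUT, MAX-DICUT, MAX-HYPERCUT($d$) and MAX-$d$-SAT.

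### 3.2 Dense Subgraphs and Large Bisections

A cardinality constraint can be enforced by a penalty.

**Corollary 3.2** *Fix $c$, $d\ge2$ and $\epsilon$. Given a $c$-smooth polynomial $p$ of degree at most $d$ and an integer $0\le h\le n$, we can optimize $p$ over $\{x\in\{0,1\}^n:\sum_ix_i=h\}$ to within an additive $\epsilon n^d$ in deterministic polynomial time.*

**Proof:** Normalize $p$ as in Section 2. The count of pieces there shows that flipping one variable changes $p$ by at most $3n^{d-1}$. Let $\mathrm{OPT}_h$ be the constrained maximum, and put $\Delta(x)=(\sum_ix_i-h)/n$. The polynomial
$$P=p-\frac5\epsilon\, n^d\Delta^2$$
is $O(1/\epsilon)$-smooth and agrees with $p$ at feasible points. Theorem 1.2 therefore finds $x$ with $P(x)\ge\mathrm{OPT}_h-\epsilon n^d/2$. Flip $n|\Delta(x)|$ variables to obtain a feasible point $x'$. Then
$$p(x')\ \ge\ P(x)+\Bigl(\frac5\epsilon\Delta(x)^2-3|\Delta(x)|\Bigr)n^d\ \ge\ P(x)-\frac{9\epsilon}{20}n^d\ \ge\ \mathrm{OPT}_h-\epsilon n^d .\qquad ■$$

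This gives a PTAS for the densest subgraph on $h=\Omega(n)$ vertices in a graph with $\Omega(n^2)$ edges, since a random set of $h$ vertices spans $\Omega(n^2)$ edges in expectation. It also gives a PTAS for BISECTION on graphs whose minimum bisection has $\Omega(n^2)$ edges.

## 4 Conclusion

The accuracy of the algorithm rests on two properties of the objective: it is multilinear, and its gradient is an average of known bounded vectors with weights in $[0,1]$. The degree determines only how many vectors there are, which is why no induction is needed.

The sample size $O(1/\epsilon^4)$ has a simple origin. The soft rule has slope about $1/\epsilon$, so our analysis needs the gradient to accuracy about $\epsilon^2$. Can an equally short argument reach the $2^{O(1/\epsilon^2)}$ dependence of [MS08]?
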